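\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{microtype}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cost}{\mathit{cost}}
\newcommand{\low}{\mathit{low}}
\newcommand{\rim}{\mathit{rim}}

\begin{document}
\title{Shortest Paths with Small Heaps in Nearly Acyclic Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shortest paths in an acyclic graph need no heap, yet one vertex lying on many cycles can force Garg's variants $SP_1$ and $SP_2$ of Dijkstra's algorithm to sort. We ask how large a heap is needed when a graph is only $k$ vertices away from being acyclic. We show that heaps of size polynomial in $k$ and $\log n$ suffice if those vertices are given.

We present two algorithms for directed graphs with $n$ vertices, $e$ edges and positive weights. Algorithm $SP_W$ is deterministic. It is given a vertex ordering of width $k$, which means that edges enter each prefix at no more than $k$ vertices. For word-size integer weights on the word RAM it takes $O(e+n\log\log k)$ time, and the optimal $O(e)$ time when $k$ is polylogarithmic in $n$. Thus such instances take linear time on all graphs of polylogarithmic directed treewidth, after a polynomial-time preprocessing that depends on neither the weights nor the source. Algorithm $SP_F$ is given a feedback vertex set of size $k$ and accepts arbitrary positive real weights. It takes $O(e(\log k+\log\log n))$ expected time in the comparison-addition model. For sparse graphs with $k=\log n$, this lowers the best bound we know from more than $n\sqrt{\log n}$ to $O(n\log\log n)$.
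\end{abstract}

\section{Introduction}

In the single source shortest path (SSSP) problem we are given a directed graph with $n$ vertices, $e$ edges and a source $v_0$. For every vertex $x$ we must compute $\cost[x]$, the least weight of a path from $v_0$ to $x$. Throughout, the input weights are positive and every vertex is reachable from $v_0$.

Dijkstra's algorithm \cite{dijkstra} takes $O(e+n\log n)$ time with Fibonacci heaps \cite{ft}, whereas an acyclic graph needs only one pass in topological order. Garg \cite{garg} joins the two methods in his algorithms $SP_1$ and $SP_2$. They fix a vertex without consulting the heap when its incoming edges show that its label is final, and they are intended to be fast on graphs that are close to acyclic.

Garg also observes that one vertex with edges to all the others can defeat $SP_1$. Here is an instance that defeats both algorithms. Choose distinct numbers $a_1,\ldots,a_N$ strictly between $1$ and $2$, and take the edges $(v_0,x_i)$, $(x_i,z)$ and $(z,x_i)$ with
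\begin{equation}\label{eqn:example}
w[v_0,x_i]=a_i,\quad w[x_i,z]=4-2a_i,\quad w[z,x_i]=1 .
\end{equation}
Both algorithms remove all the $x_i$ from the heap in sorted order, although deleting $z$ makes the graph acyclic.

This suggests our question. Suppose that deleting $k$ known vertices, a \emph{feedback vertex set}, makes the graph acyclic. Can the factor $\log n$ in Dijkstra's algorithm be replaced by roughly $\log k$? Repeating the topological pass $k+1$ times takes $O(ke)$ time, which is exponentially worse in $k$. Keeping only the $k$ vertices in a heap does not help by itself, because each of them may improve the labels of most of the graph.

We answer the question positively, up to an additive $\log\log n$, and we also treat a much larger class of graphs. The \emph{width} of a vertex ordering is the largest number of vertices in a prefix that have an incoming edge from outside that prefix. Listing a feedback vertex set first and the rest in topological order gives width at most $k$. A graph of directed treewidth $\delta$ \cite{jrst} has an ordering of width $O((\delta+1)\log^{3/2}n)$ (Lemma~\ref{lem:order}). Graphs of width one can already be dense and contain $\Omega(n)$ disjoint cycles.

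Both of our algorithms cut the ordering into small blocks with separate heaps. They choose a bound $b$ and, block by block, explore the vertices with labels below $b$. If $b$ is too large, vertices are explored before their labels are final. If the bounds advance too slowly, the blocks are scanned too often. We therefore give each attempt a budget, and halve the range of labels when the budget runs out. An attempt can go wrong only if its range contains the cost of one of $k$ special vertices. Few ranges do, so the wasted work is linear.

Algorithm $SP_W$ applies this rule at all cuts of the ordering at once. Its number of halvings depends on the ratio $r$ of the largest weight to the smallest. Algorithm $SP_F$ removes the dependence on $r$ for a feedback vertex set. It halves only near the fewer than $k$ weight scales at which feedback vertices become strongly connected, and it jumps over all other scales.

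Nearly acyclic graphs have been studied under several other measures. Abuaiadh and Kingston \cite{ak} use the same predecessor rule as $SP_1$ and obtain $O(e+n\log t)$ time, where $t$ is the number of removals from the heap. Takaoka \cite{takaoka} obtains this bound with $t$ the size of the largest strongly connected component. Stefansson, Biggar and Johansson \cite{sbj} obtain it with $t$ the nesting width, which also exploits dominators. Saunders and Takaoka \cite{st} restrict removals to trigger vertices that dominate acyclic subgraphs. All four measures are $\Omega(n)$ on instance (\ref{eqn:example}). Linear time is known for planar graphs \cite{hkrs} and for constant treewidth \cite{cz}, and a recent bound depends on a depth-first search tree \cite{gz2}. These three results restrict the underlying undirected graph, so they do not cover all acyclic graphs.

For general directed graphs with integer weights, the best bound we know in terms of $n$ and $e$ is Thorup's $O(e+n\log\log n)$ \cite{thorup04}. For real weights, Duan et al.\ \cite{dmmsy} were the first to beat Dijkstra's algorithm on sparse directed graphs. Duan, Mao, Shu and Yin \cite{dmsy} then reached $O(e\sqrt{\log n}+\sqrt{en\log n\log\log n})$. For $e=O(n)$, Grishin and Zabokritskiy \cite{gz1} improved this to $O(n\sqrt{\log n}(\log\log n)^{1/4})$. On sparse graphs, $SP_F$ improves on both this bound and $O(ke)$ whenever $k$ grows faster than $\log\log n$ and $k\le 2^{O(\sqrt{\log n})}$.

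Several of our ingredients are borrowed. Small heaps in a recursive division, with limited speculative work in each part, come from Henzinger et al.\ \cite{hkrs}. Their analysis needs parts with few boundary vertices, whereas every vertex of one of our blocks may be on its boundary. Ranges of labels appear in $\Delta$-stepping \cite{ms}, and Meyer \cite{meyer} splits them adaptively for random weights. The regions of $SP_F$ are a compressed form of the component hierarchy of Thorup \cite{thorup99}, Hagerup \cite{hagerup} and Pettie \cite{pettie}. We compute them with the help of Tarjan's method \cite{tarjan}. To our knowledge, the analysis of budgeted halving by backward edges and the resulting bounds are new.

In summary, we prove the following. Given an ordering of width $k$, $SP_W$ takes $O(e+n\log k+n\log\log(nr))$ time for real weights (Theorem~\ref{thm:real}). For word-size integer weights it takes $O(e+n\log\log k)$ time, and $O(e)$ time if $k$ is polynomial in the word length (Theorem~\ref{thm:int}). Given a feedback vertex set of size $k$, $SP_F$ takes $O(e(\log k+\log\log n))$ expected time for real weights of any ratio (Theorem~\ref{thm:fvs}). These bounds do not include finding the ordering or the set.

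\section{Background and Notation}

The graph $G=(V,E,w)$ has no loops or parallel edges, and we take $n\ge4$ and $k\ge2$. Logarithms are binary, and inside $O(\cdot)$ they are at least one. A \emph{component} is a strongly connected component. Real weights are only added and compared, at unit cost. For integer weights we use the standard word RAM with multiplication and word length $\omega\ge\log n$, and each weight fits in a word.

An edge is \emph{backward} for an ordering, or for an ordered partition, if it goes from a later vertex or part to an earlier one. Orderings of small width come from the usual recursion on separators, as in Kintali, Kothari and Kumar \cite{kkk}.

\begin{lemma}\label{lem:order}
If $G$ has directed treewidth $\delta$, then an ordering of width $O((\delta+1)\log^{3/2}n)$ can be found in (randomized) polynomial time.
\end{lemma}
\begin{proof}
Given $U\subseteq V$, the algorithm of \cite[Corollary 18]{kkk} partitions $V$ into $S$, $U_1$ and $U_2$ with three properties: $|S|=O((\delta+1)\sqrt{\log n})$, no edge goes from $U_2$ to $U_1$, and $|U_i\cap U|\le\frac45|U|$ for $i=1,2$. To order $U$, list $S\cap U$, then order $U_1\cap U$ recursively, then $U_2\cap U$. Start with $U=V$.

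The head of a backward edge lies in the set $S$ of the last call whose $U$ contains both ends. A cut of the ordering passes through at most one set $U$ at each of the $O(\log n)$ depths.
\end{proof}

We first even out the degrees. Replace each vertex of out-degree above $\lceil e/n\rceil$ by a path of copies joined by edges of weight zero. The first copy keeps the incoming edges, and each copy takes at most $\lceil e/n\rceil$ outgoing edges. This adds at most $n$ vertices and edges and preserves costs and feedback vertex sets. Listing the copies consecutively raises the width by at most one. From now on $n$, $e$ and $k$ refer to the new graph. All its out-degrees are $O(e/n)$. Its edges of weight zero form no cycle, and none of them is backward in the ordering.

As in Dijkstra's algorithm, we keep labels $D[x]\ge\cost[x]$. Initially $D[v_0]=0$ and all other labels are $\infty$. To \emph{explore} $x$ is to set $D[y]:=\min(D[y],D[x]+w[x,y])$ for every edge $(x,y)$. A vertex is \emph{pending} if its label is finite and it has not been explored with that label. We explore only pending vertices. For $X\subseteq V$, let $\low(X)$ be the least label of a pending vertex of $X$, or $\infty$ if there is none.

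An exploration of $x$ is \emph{correct} if $D[x]=\cost[x]$, and after it $x$ is \emph{settled}. A settled vertex is never pending again, so there are at most $n$ correct explorations. Unlike the fixed vertices of \cite{garg}, settled vertices need not be recognized by the algorithm.

For the analysis, fix a shortest path tree. We use two properties of a set $X$ and a bound $b$.
\begin{itemize}
\item $X$ is \emph{settled below $b$} if every $x\in X$ with $\cost[x]<b$ is settled.
\item $X$ is \emph{supplied below $b$} if, for every $x\in X\setminus\{v_0\}$ with $\cost[x]<b$, the parent of $x$ is in $X$ or is settled.
\end{itemize}
Once true, both properties stay true, and both pass to smaller bounds. The next lemma is a local form of the lower bound that Garg takes from the top of the heap.

\begin{lemma}\label{lem:low}
Let $X$ be supplied below $b$.\\
(a) $X$ is settled below $b$ if and only if $\low(X)\ge b$.\\
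(b) If $\low(X)<b$, then exploring a pending vertex of $X$ with label $\low(X)$ is correct.
\end{lemma}
\begin{proof}
Let $x\in X$ be unsettled with $\cost[x]<b$. Climb the tree from $x$ as long as the parent is unsettled. We stay in $X$ and stop at an unsettled vertex $y$ that is $v_0$ or has a settled parent. Then $D[y]=\cost[y]$ and $y$ is pending. Hence $\low(X)\le\cost[x]$.

This gives the ``if'' part of (a). Taking for $x$ the vertex to be explored gives (b). For the ``only if'' part, a pending vertex with label below $b$ is unsettled and has cost below $b$.
\end{proof}

\begin{lemma}\label{lem:parts}
Let $X$ be supplied below $b$ and partitioned into $X_1,\ldots,X_q$. Suppose that every backward tree edge whose head has cost below $b$ has a settled tail. If $X_1,\ldots,X_{i-1}$ are settled below $b$, then $X_i$ is supplied below $b$.
\end{lemma}
\begin{proof}
Let $x\in X_i$ have cost below $b$ and a parent $y\notin X_i$. If $y\notin X$, it is settled because $X$ is supplied. If $y$ is in an earlier part, it is settled because $\cost[y]<b$. If it is in a later part, the hypothesis on backward edges applies.
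\end{proof}

\section{Algorithm $SP_W$: Using an Ordering of Small Width}

Suppose that we are given an ordering of width at most $k$. Let $u$ and $W$ be the smallest positive weight and the largest weight, so that $r=W/u$. Let $L$ be the least integer with $2^Lu\ge nW$, and put
\[
\beta=24L^4,\qquad s=48kL^8 .
\]
We find $L$ by doubling and stop early if $s$ reaches $n$. If $s\ge n$ we run Dijkstra's algorithm, whose heap then has at most $s$ entries. So assume $s<n$.

Cut the ordering into \emph{blocks} of $s$ vertices, the last possibly smaller. Add empty blocks until their number $\ell_0$ is a power of two; then $s\ell_0<2n$. Each block keeps its pending vertices in its own heap. Build a complete binary tree on the blocks. Its height is at most $L$. For a node $I$, let $\ell(I)$ be the number of blocks below it and $I_1,I_2$ its left and right children. We also write $I$ for the set of vertices in these blocks.

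The labels are divided in the same way. A \emph{window} is an interval $[i2^pu,(i+1)2^pu)\subseteq[0,2^Lu)$ with integers $i,p\ge0$. It is a \emph{unit} window if $p=0$. Any other window $J$ has a lower half $J_1$ and an upper half $J_2$. Each cost lies in exactly $L$ non-unit windows.

\begin{figure}[htb]
\begin{center}\small
\fbox{\begin{minipage}{0.93\columnwidth}\sf
\begin{tabbing}
xx\=xx\=xx\=xx\=xx\=\kill
{\bf var} $marked$: set of pairs $(I,J)$ initially empty;\\
sweep(root, $[0,2^Lu)$);\\
\\
{\bf procedure} sweep($I,J$), where $J=[a,b)$\\
\> if $I$ is a leaf then\\
\>\> {\bf while} $\low(I)<b$ {\bf do}\\
\>\>\> explore a pending vertex of $I$ of least label;\\
\>\> return;\\
\> // Step 1: attempt the whole window\\
\> if $(I,J)\notin marked$ then\\
\>\> {\bf attempt}\\
\>\>\> {\bf repeat} sweep($I_1,J$); sweep($I_2,J$)\\
\>\>\> {\bf until} $\low(I)\ge b$;\\
\>\> if the attempt finished then return;\\
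\>\> $marked$.insert($(I,J)$);\\
\> // Step 2: halve the window\\
\> sweep($I,J_1$); sweep($I,J_2$);
\end{tabbing}
\end{minipage}}
\end{center}
\caption{Algorithm $SP_W$. An attempt has a budget of $\beta\ell(I)$ ticks unless $J$ is a unit window.\label{fig:spw}}
\end{figure}

The algorithm is shown in Fig.~\ref{fig:spw}. It measures its work in \emph{ticks}. Exploring a vertex takes one tick, entering a call takes $L$ ticks, and the test after {\bf until} takes $\ell(I)$ ticks.

An attempt on a unit window has no limit. Any other attempt on $(I,J)$ may use $\beta\ell(I)$ ticks, including those of its nested calls. If it needs more, it is abandoned together with all the calls nested in it, and $(I,J)$ is marked. When several budgets expire together, the outermost one acts. Labels, heaps and marks are never rolled back. A marked pair is never attempted again, so each pair is marked at most once.

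Call a pair $(I,J)$ \emph{critical} if $I$ is internal and some tree edge from $I_2$ to $I_1$ has the costs of both ends in $J$.

\begin{lemma}\label{lem:critical}
Each node is in at most $kL$ critical pairs, and none of them has a unit window.
\end{lemma}
\begin{proof}
A backward edge has weight at least $u$, so the costs of the ends of a backward tree edge cannot share a unit window. Edges from $I_2$ to $I_1$ have at most $k$ distinct heads. The cost of each head lies in $L$ non-unit windows.
\end{proof}

A call on $(I,[a,b))$ is \emph{ready} if, when it starts, $I$ is supplied below $b$ and settled below $a$.

\begin{lemma}\label{lem:ready}
Consider a ready call on $(I,J)$ with $J=[a,b)$.\\
(a) If $I$ is a leaf, all its explorations are correct.\\
(b) If $(I,J)$ is not critical, the attempt has at most one iteration, and the two calls in that iteration are ready.\\
(c) The calls in Step 2 are ready.\\
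(d) If the call returns, $I$ is settled below $b$.
\end{lemma}
\begin{proof}
We use induction on the height of $I$ and then on the length of $J$. For a leaf, (a) and (d) follow from Lemma~\ref{lem:low}.

For (b), take a tree edge from $I_2$ to $I_1$ whose head has cost below $b$. As the pair is not critical, its tail has cost below $a$ and is settled. By Lemma~\ref{lem:parts}, the call on $I_1$ is ready. If it returns, $I_1$ is settled below $b$ by induction, so the call on $I_2$ is ready. If that call also returns, $I$ is settled below $b$ and the loop ends.

An attempt that finishes, critical or not, gives (d) by Lemma~\ref{lem:low}(a). The first call in Step 2 is ready because the present call is. If it returns, induction shows that the second call is ready. If the second returns, induction gives (d).
\end{proof}

A call is \emph{clean} if it is not nested inside an attempt on a critical pair. The initial call is ready, so by Lemma~\ref{lem:ready} every clean call is ready. We need to know nothing about the other calls, since a budget bounds their total work. The next lemma shows that restarts at different heights of the tree add up and do not multiply.

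\begin{lemma}\label{lem:repeat}
There are at most $2L^2$ clean calls on any pair $(I,J)$.
\end{lemma}
\begin{proof}
Take two consecutive clean calls on $(I,J)$. Neither is nested in the other, because each recursive call shrinks the node or the window. Let the innermost call that contains both be on $(I',J')$. This call is clean, $I'$ is $I$ or an ancestor of $I$, and $J'\supseteq J$.

By Lemma~\ref{lem:ready}(b), it directly makes at most one clean call on each of
\[
(I'_1,J'),\quad (I'_2,J'),\quad (I',J'_1),\quad (I',J'_2),
\]
in this order. At most one of the first two can lead to $(I,J)$, and likewise for the last two. So our earlier call is under Step 1 and our later call is under Step 2. Hence $(I',J')$ was marked between their starts.

There are at most $L$ choices for the internal node $I'$ and at most $L$ for the non-unit window $J'$. Each pair is marked only once, so there are at most $1+L^2$ calls.
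\end{proof}

\begin{lemma}\label{lem:ticks}
$SP_W$ terminates after at most $8n$ ticks.
\end{lemma}
\begin{proof}
Stop the execution at any moment, and let $T$ be the number of ticks so far. Every tick is of one of three kinds.

\emph{Explorations by clean calls.} These are correct, so there are at most $n$.

\emph{Ticks inside an attempt on a critical pair.} The outermost such attempt belongs to a clean call. The sum of $\ell(I)$ over the internal nodes is at most $L\ell_0$. By Lemmas~\ref{lem:critical} and \ref{lem:repeat}, the number of these ticks is at most
\[
kL\cdot2L^2\cdot\beta\cdot L\ell_0=s\ell_0<2n .
\]

\emph{Entries of clean calls, and tests in their non-critical attempts.} Call a clean call \emph{leading} if it is the initial call or is made in Step 2. Group each clean call with the innermost leading call that contains it, possibly itself. By Lemma~\ref{lem:ready}(b), the group of a leading call on $I$ has at most one call for each node in the subtree of $I$, and each call makes at most one such test. The entries take at most $2L\ell(I)$ ticks and the tests at most $L\ell(I)$.

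Let $m(I)$ be the number of marks at $I$, whether set by clean calls or not. By Lemma~\ref{lem:repeat}, each mark gives rise to at most $4L^2$ leading calls. Each mark also follows an attempt that used $\beta\ell(I)$ ticks. Attempts at nodes of the same height are disjoint in time, so
\[
\sum_I m(I)\,\beta\,\ell(I)\le LT .
\]
The number of ticks of the third kind is therefore at most
\[
3L\ell_0+12L^3\sum_I m(I)\ell(I)\le n+\frac{12L^4}{\beta}T=n+\frac T2 .
\]
Adding the three kinds gives $T\le4n+T/2$.
\end{proof}

We now have the following theorem.

\begin{theorem}\label{thm:real}
Given an ordering of width at most $k$ and positive real weights of ratio $r$, $SP_W$ computes all costs deterministically in $O(e+n\log k+n\log\log(nr))$ time in the comparison-addition model.
\end{theorem}
\begin{proof}
The initial call returns by Lemma~\ref{lem:ticks}. All costs are below $2^Lu$, so every vertex is then settled by Lemma~\ref{lem:ready}(d).

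A window is named by at most $L$ bits, and each node stores its marks in a binary trie. Thus the bookkeeping for a call takes $O(L)$ time. The midpoint of a window needs one addition from a table of the numbers $2^pu$. We compute $\low(I)$ from the minima of $\ell(I)$ heaps. For the budgets we keep one global clock, and each call stores the earliest deadline of the attempts around it. Apart from explorations, a tick therefore takes $O(1)$ time.

An exploration needs one removal from a heap and $O(e/n)$ insertions or key decreases. In total there are $O(n)$ removals and $O(e)$ other operations, on heaps of at most $s$ entries. Fibonacci heaps give $O(e+n\log s)$ time, and $\log s=O(\log k+\log\log(nr))$.
\end{proof}

Small heaps gain more for integers. We use two deterministic linear-space structures for at most $s$ word-size keys. That of P\u{a}tra\c{s}cu and Thorup \cite{pt} supports insertion, deletion and successor search in $O(1+\log s/\log\omega)$ time. That of Thorup \cite{thorup04} supports finding the minimum, insertion and key decrease in $O(1)$ time, and deletion in $O(\log\log s)$ time.

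\begin{theorem}\label{thm:int}
Given an ordering of width at most $k$ and positive word-size integer weights, $SP_W$ computes all costs deterministically in $O(e+n\log\log k)$ time on the word RAM. If $k\le\omega^{O(1)}$, it takes $O(e)$ time.
\end{theorem}
\begin{proof}
Here $L=O(\omega)$, so $s=O(k\omega^8)$. Append the vertex number to each label to make the keys distinct. Keys have $O(\omega)$ bits, and words of that length can be simulated with constant overhead. If $k\le\omega^{O(1)}$, the first structure performs each of the $O(e)$ heap operations in constant time. If $k\ge\omega$, then $s=O(k^9)$, and the second structure gives $O(e+n\log\log k)$.
\end{proof}

Since $\omega\ge\log n$, Lemma~\ref{lem:order} gives the following.

\begin{corollary}
Let $G$ have directed treewidth $(\log n)^{O(1)}$. In (randomized) polynomial time one can find an ordering with which SSSP takes $O(e)$ time on the word RAM, for every source and all positive word-size integer weights.
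\end{corollary}

The width entered only through Lemma~\ref{lem:critical}, which concerns tree edges. Both theorems therefore hold on any graph, provided that the given ordering has width at most the given $k$ in some shortest path tree.

\section{Algorithm $SP_F$: Using a Feedback Vertex Set}

Now suppose that we are given a set $F$ of at most $k$ vertices such that $G-F$ is acyclic. We call its members \emph{terminals}. The ratio $r$ may be arbitrarily large, so we cannot halve windows all the way down to the smallest weight. We first identify the scales at which halving is needed.

Let $G_{<\lambda}$ and $G_{\le\lambda}$ consist of all vertices and the edges of weight below $\lambda$ and at most $\lambda$, respectively. Let $Y$ be a union of components of $G_{<\lambda}$. To \emph{split $Y$ at $\lambda$}, list these components in a topological order and merge each maximal run of consecutive components without terminals. The resulting sets are the \emph{parts} of $Y$. A part is a \emph{region} if it contains a terminal, and is \emph{plain} otherwise. There are at most $2k+1$ parts, and every backward edge between them has weight at least $\lambda$.

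We begin by splitting $V$ at $\infty$ and continue recursively. If a region $Y$ has at least two terminals, let $\mu(Y)$ be the least $\mu$ such that they all lie in one component of $G_{\le\mu}$. Since $Y$ is a component of some $G_{<\lambda}$, we have $0<\mu(Y)<\lambda$. We split $Y$ at $\mu(Y)$. The regions among its parts are its \emph{children}, and their union is its \emph{core}. A region with one terminal is not split, and its core is that terminal. In both cases $\rim(Y)$ is $Y$ without its core.

\begin{lemma}\label{lem:regions}
(a) There are $O(k)$ parts in all, and regions are nested at most $k$ deep.\\
(b) The rims are pairwise disjoint and contain no terminals.\\
(c) If $Y$ has at least two terminals, each vertex of its core reaches every other by a path of weight below $n\mu(Y)$.
\end{lemma}
\begin{proof}
By the minimality of $\mu(Y)$, a region that is split has at least two children. A split with $j$ regions has at most $j+1$ plain parts. This gives (a). The core of $Y$ contains its terminals and all the regions nested in it, which gives (b). Each child is strongly connected in $G_{<\mu(Y)}$ and contains a terminal of $Y$. Hence the core lies in one component of $G_{\le\mu(Y)}$, which gives (c).
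\end{proof}

We postpone the computation of the parts to Lemma~\ref{lem:build}. Put
\[
M=k^2(\lceil\log n\rceil+2),\qquad t=\lceil n/M\rceil,\qquad s=k^2M .
\]
If $s\ge n$ we again run Dijkstra's algorithm, so assume $s<n$. Cut a topological order of $G-F$ into blocks $B_1,B_2,\ldots$ of $s$ vertices, the last possibly smaller.

\begin{figure}[htb]
\begin{center}\small
\fbox{\begin{minipage}{0.93\columnwidth}\sf
\begin{tabbing}
xx\=xx\=xx\=xx\=xx\=\kill
{\bf forall} parts $X$ of $V$ in order: visit($X,\infty$);\\
\\
{\bf procedure} pass($X,b$)\\
\> {\bf forall} blocks $B$ in order:\\
\>\> {\bf while} $\low(X\cap B)<b$ {\bf do}\\
\>\>\> explore a pending vertex of $X\cap B$\\
\>\>\>\> of least label;\\
\\
{\bf function} trial($Y,b$)\\
\> run pass($Y,b$), stopping after $t$ explorations;\\
\> return ($\low(Y)\ge b$);\\
\\
{\bf procedure} visit($Y,b$)\\
\> if $Y$ is plain then \{ pass($Y,b$); return; \}\\
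\> if trial($Y,b$) then return;\\
\> // Step 1: jump to the core\\
\> pass($\rim(Y),b$);\\
\> $\tau:=\low(Y)$;\\
\> if $\tau\ge b$ then return;\\
\> // Step 2: settle the terminals\\
\> if $Y$ has one terminal $z$ then explore $z$;\\
\> else bisect($Y,\tau,\lceil\log n\rceil,b$);\\
\> // Step 3: settle the rest\\
\> pass($Y,b$);\\
\\
{\bf procedure} bisect($Y,a,p,b$)\\
\> $b:=\min(b,\ a+2^p\mu(Y))$;\\
\> if trial($Y,b$) then return;\\
\> if $p>0$ then\\
\>\> bisect($Y,\ a,\ p-1,\ b$);\\
\>\> bisect($Y,\ a+2^{p-1}\mu(Y),\ p-1,\ b$);\\
\> else {\bf forall} parts $X$ of $Y$ in order: visit($X,b$);
\end{tabbing}
\end{minipage}}
\end{center}
\caption{Algorithm $SP_F$. The first line uses the split of $V$ at $\infty$. Parameters are passed by value.\label{fig:spf}}
\end{figure}

The algorithm is shown in Fig.~\ref{fig:spf}. A \emph{pass} runs Dijkstra's algorithm in each block in turn and never explores a terminal. A \emph{trial} is a pass with a budget. If the trial in \emph{visit} fails, a pass over the rim finds a lower bound $\tau$ on the unsettled costs in the region. By Lemma~\ref{lem:regions}(c), all its terminals have costs below $\tau+n\mu(Y)$. Only $\lceil\log n\rceil$ halvings are then needed to reach windows of length $\mu(Y)$, in which the parts can be handled one after another.

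Consider instance (\ref{eqn:example}) with $F=\{z\}$, ignoring the copies of vertices. The parts of $V$ are $\{v_0\}$ and one region with core $\{z\}$. The trial and Step 1 explore the $x_i$ block by block, and Step 2 explores $z$. The numbers $a_i$ are sorted only within blocks.

\begin{lemma}\label{lem:pass}
(a) A pass on $(X,b)$ explores each vertex at most once. If it runs to the end, then $\low(X\setminus F)\ge b$.\\
(b) Suppose that $X$ is supplied below $b$ and $X\cap F$ is settled below $b$. Then every exploration in the pass is correct. If it runs to the end, $X$ is settled below $b$.
\end{lemma}
\begin{proof}
Within a block, vertices are explored in nondecreasing order of label, so the label of an explored vertex does not drop again. No edge leads to an earlier block. This gives (a).

For (b), partition $X$ into $X\cap B_1,X\cap B_2,\ldots$, followed by $X\cap F$. Every backward edge starts at a terminal. If it is a tree edge whose head has cost below $b$, that terminal is settled. Now apply Lemmas~\ref{lem:parts} and \ref{lem:low} to each block in turn.
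\end{proof}

In a call of \emph{bisect}, $b$ will mean the value assigned in its first line.

\begin{lemma}\label{lem:visit}
Every call of visit or bisect starts with $Y$ supplied below $b$ and ends with $Y$ settled below $b$. All explorations outside trials and Step 1 are correct.
\end{lemma}
\begin{proof}
The recursion is finite, since each cycle of calls lowers $p$ or moves to a smaller part. For \emph{bisect} we add the precondition that $Y$ is settled below $\min(a,b)$. We show by induction that a call satisfying its preconditions passes them on to its own calls and ends as claimed. A successful trial ends a call properly by Lemma~\ref{lem:low}(a). A plain part is handled by Lemma~\ref{lem:pass}(b).

Consider \emph{visit} after a failed trial. If $\tau\ge b$, Lemma~\ref{lem:low}(a) applies again. Otherwise Lemma~\ref{lem:pass}(a) shows that $\tau$ is the label of a pending vertex in the core. If the core is $\{z\}$, exploring $z$ is correct by Lemma~\ref{lem:low}(b). If not, $Y$ is settled below $\tau$ by Lemma~\ref{lem:low}(a), so the preconditions of \emph{bisect} hold. That call settles $Y$ below $\min(b,\tau+n\mu(Y))$. By Lemma~\ref{lem:regions}(c), every terminal of $Y$ has cost below $\tau+n\mu(Y)$. In both cases $Y\cap F$ is settled below $b$ after Step 2, and Lemma~\ref{lem:pass}(b) applies to Step 3.

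Consider \emph{bisect} after a failed trial. Then $a<b$, for otherwise $Y$ would already be settled below $b$. If $p>0$, the first recursive call establishes the extra precondition of the second, and the second settles $Y$ below $b$. If $p=0$, then $b\le a+\mu(Y)$. Backward edges between the parts of $Y$ have weight at least $\mu(Y)$. So a backward tree edge whose head has cost below $b$ has a tail of cost below $a$, which is settled. By Lemma~\ref{lem:parts}, each part is supplied below $b$ when its turn comes, and its call settles it below $b$.

Finally, the split of $V$ at $\infty$ has no backward edges. Lemma~\ref{lem:parts} therefore gives the precondition for each call in the first line.
\end{proof}

\begin{lemma}\label{lem:count}
$SP_F$ makes at most $4n$ explorations and $O(kM)$ calls.
\end{lemma}
\begin{proof}
Each call of \emph{visit} or \emph{bisect} on a region makes one trial of its own. Say that the call is \emph{critical} if, at its start, $Y$ has an unsettled terminal of cost below $b$. By Lemma~\ref{lem:visit}, that terminal becomes settled while the call is on the stack. The stack involves at most $k$ regions, each with at most $\lceil\log n\rceil+2$ such calls. Each terminal becomes settled once. Hence there are at most $M$ critical calls, and their trials make at most $Mt\le2n$ explorations.

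By Lemma~\ref{lem:pass}(b), the trial of any other call makes only correct explorations, and it can fail only after $t$ of them. This happens at most $n/t\le M$ times. So at most $2M$ trials fail. A call whose trial fails directly makes $O(k)$ calls, as does the first line. No other call makes a call of \emph{visit} or \emph{bisect}. This gives $O(kM)$ calls.

It remains to count the explorations in Step 1. A vertex explored there has cost below $b$, so it is settled when that call of \emph{visit} ends. The calls of \emph{visit} nested in it are on plain parts or on other regions, whose rims do not contain the vertex. Thus each vertex is explored at most once in all executions of Step 1 together. Adding these $n$ explorations, the $n$ correct ones and the $2n$ in critical trials gives the bound.
\end{proof}

We now compute the parts without sorting all the edges. The first tool is Tarjan's divide-and-conquer method for hierarchical clustering \cite{tarjan}. We include a proof of the form that we need.

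\begin{lemma}\label{lem:tarjan}
Suppose that each edge has a level in $\{1,\ldots,q\}$, where $q=O(e)$. Let $G_i$ have the edges of level at most $i$. The inclusion forest of the components of $G_0,\ldots,G_q$, each labeled with the first level at which it appears, can be computed in $O(e(\log q+\log\log n))$ time.
\end{lemma}
\begin{proof}
Let the \emph{time} of an edge be the least $i$ for which it lies on a cycle of $G_i$, or $q+1$ if there is none. The components of $G_i$ are the connected pieces formed by the edges of time at most $i$, ignoring directions. So union-find builds the forest from the times within the stated bound.

The times are found by a recursion. A call receives an interval $[i,j]$ and the edges whose times lie in it, with the components of $G_{i-1}$ contracted. If $i<j$, let $c=\lfloor(i+j)/2\rfloor$ and find the components of the received edges of level at most $c$. An edge lies on a cycle or is a loop of this graph exactly when its time is at most $c$. Indeed, edges of time below $i$ are contracted, and edges of time above $j$ lie on no cycle of $G_c$. Send these edges to $[i,c]$. Contract the new components and send the other edges to $[c+1,j]$. Each of the $O(\log q)$ depths takes $O(e)$ time.
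\end{proof}

\begin{lemma}\label{lem:build}
All the splits and the values $\mu(Y)$ can be computed in $O(e(\log k+\log\log n))$ expected time.
\end{lemma}
\begin{proof}
Imagine inserting the edges of a list one at a time. Call an edge \emph{merging} if its insertion puts two terminals in one component for the first time. There are fewer than $k$ merging edges. Each $\mu(Y)$ is the weight of a merging edge of the list sorted by weight, with ties broken by edge number. We find these edges in two steps and then build the splits.

\emph{Step 1: an equivalent list.} Let $q$ be the least power of two with $q\ge k\log e$. Since $s<n$, we have $q=O(e)$. By repeated median selection, divide the edges into $q$ groups of size $O(e/q)$ that are consecutive in the sorted list. This takes $O(e\log q)$ time. Lemma~\ref{lem:tarjan}, with the groups as levels, shows which groups contain a merging edge. Sort these groups in $O(k(e/q)\log e)=O(e)$ time, and write out all the groups in order. The new list has the same merging edges as the sorted list. This is because the partition of the terminals does not change during an unsorted group, whatever its internal order.

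\emph{Step 2: the merging edges.} A subproblem is a strongly connected multigraph with an edge list and $\kappa\ge2$ terminals. We start with the components of $G$, and we always discard graphs with fewer than two terminals.

For a terminal $z$, let $f(z)$ be the position of the edge whose insertion first puts $z$ in a component with another terminal. Choose $z$ uniformly at random. Compute $i=f(z)$ in linear time by inserting the edges while maintaining the vertices reachable from $z$ and the vertices that reach $z$. The edge at position $i$ is merging.

The earlier merging edges are found by recursion on each component of the first $i-1$ edges, keeping only those of these edges that lie inside it. The later ones are found by recursion on the graph in which the components of the first $i$ edges are contracted and loops are deleted. A contracted vertex is a terminal if it contains one. Any of the first $i$ edges that survive form an acyclic graph, so they cause no false merges. These subproblems have disjoint edge sets.

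Let $z$ be the $j$th terminal in order of $f$, with ties broken in a fixed way. The first kind of subproblem has at most $j-1$ terminals, as all of them have $f<i$. At least $j$ terminals have $f\le i$, so the contracted graph has at most $\kappa-j/2$ terminals. With probability at least $1/2$ we have $\kappa/4\le j\le3\kappa/4+1$, and then every subproblem has at most $7\kappa/8$ terminals. The number of terminals never grows. So each edge takes part in $O(\log k)$ subproblems in expectation, and the step takes $O(e\log k)$ expected time.

\emph{Step 3: the splits.} Let $\mu_1<\cdots<\mu_h$ be the distinct weights of the merging edges, and let $\mu_{h+1}=\infty$. Assign levels by binary search so that $G_i=G_{<\mu_i}$ for $i\ge1$, and apply Lemma~\ref{lem:tarjan}. Every region is a node of the resulting forest, and the outermost regions are the roots that contain terminals. For a region $Y$ with at least two terminals, descend to the smallest node $Y'$ that contains them all. If $Y'$ first appears at level $i+1$, then $\mu(Y)=\mu_i$. The children of the region $Y$ are the children of the node $Y'$ that contain terminals.

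Assign each vertex and each edge to the smallest region that contains it, or to the top level if none does. This takes linear time with a table of the lowest common ancestors of regions, built in $O(k^3)=O(n)$ time. To split $Y$, take its own vertices, one contracted vertex for each child, and its own edges of weight below $\mu(Y)$. List the components of this graph in topological order. Treat the top level in the same way. The total size of these graphs is $O(e)$.
\end{proof}

\begin{theorem}\label{thm:fvs}
Given a feedback vertex set of size at most $k$ and arbitrary positive real weights, $SP_F$ computes all costs in $O(e(\log k+\log\log n))$ expected time in the comparison-addition model. Its output is always correct, and its heaps have $O(k^4\log n)$ entries each.
\end{theorem}
\begin{proof}
Correctness follows from Lemma~\ref{lem:visit} with $b=\infty$. Since $\log s=O(\log k+\log\log n)$, the bound holds when $s\ge n$. Otherwise we compute the parts by Lemma~\ref{lem:build}, which is the only use of randomness. We also tabulate the $O(k\log n)$ numbers $2^p\mu(Y)$.

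The plain parts and the rims of the one-terminal regions partition $V\setminus F$ into $O(k)$ \emph{cells}. Every part and every rim is a union of cells and terminals, and we list these in $O(k^2)$ time. For each block and each cell, a binary heap holds the pending vertices in their intersection. When a pass on $X$ reaches a block, it builds in $O(k)$ time one more heap on the minima of that block's heaps for the cells of $X$.

An exploration now takes $O((e/n)\log s)$ time. Apart from its explorations, a pass takes $O(kn/s)$ time, and so does an evaluation of $\low(Y)$. By Lemma~\ref{lem:count}, the total is
\[
O(e\log s+kM\cdot kn/s)=O(e\log s). \qedhere
\]
\end{proof}

\section{Conclusions and Future Work}

We have given two algorithms that extend the advantage of acyclic graphs to graphs with a known, small cyclic structure. Both explore some vertices too early, and both keep the number of edge relaxations linear. With an ordering of polylogarithmic width, $SP_W$ takes linear time for word-size integer weights. With a feedback vertex set of polylogarithmic size, $SP_F$ takes $O(e\log\log n)$ expected time for real weights.

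Three questions remain open. We do not know whether the dependence on $r$ in Theorem~\ref{thm:real} can be removed, or whether Theorem~\ref{thm:fvs} can be made deterministic and freed of the term $\log\log n$. We also do not know whether the same bounds can be reached when the ordering or the feedback vertex set is not supplied.

\end{document}
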